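\documentclass{amsart}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\begin{document}

\title[]{Stochastic Neighbor Embedding has no bad local minima\\ on well-separated clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The loss of Stochastic Neighbor Embedding is not convex, and existing clustering guarantees for this family of methods concern either global minimizers or an initial phase in which the loss is modified. We prove that, for any number of large, tight and well-separated clusters, \emph{every} local minimum of the SNE loss in $\R$, $\R^2$ or $\R^3$ separates all clusters without misplacing a single point. Gradient descent therefore finds a flawless embedding from almost every initialization, with no early exaggeration. On the line, the same statement is false for t-SNE.
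\end{abstract}

\maketitle

\section{Introduction and main result}

\subsection{Introduction.}
Stochastic Neighbor Embedding (SNE) \cite{HR} and t-SNE \cite{MH} draw a picture of a data set by running gradient descent on a nonconvex loss. What the user sees is, at best, a local minimum. The basic question is whether a local minimum has to show the clusters that are present in the data.

The first guarantee is due to Shaham and Steinerberger \cite{SS}. They proved that a \emph{global} minimizer of the SNE loss preserves well-separated clusters in an averaged sense. In their experiment a gradient method produced no mismatches at all, and they asked whether the optimal embedding is in fact flawless. Later clustering guarantees, by Linderman and Steinerberger \cite{LS}, Arora, Hu and Kothari \cite{AHK} and Cai and Ma \cite{CM}, rely on \emph{early exaggeration} in t-SNE: the points start in a small ball and the attractive forces are multiplied by a large factor. For instance, \cite{AHK} separates $n\ll N^{1/5}$ clusters among $N$ points, using a factor $\gg n^2\sqrt N\log N$. These results follow the iteration for a limited time and do not describe the minima of the loss itself, a distinction stressed by Li and Mossel \cite{LM}. What is known about the landscape is mostly discouraging. Haridas and Murray \cite{HM} study large families of symmetric critical points of t-SNE that misrepresent the data, and \cite{YCC} documents failures on clustered data.

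We show that SNE has a benign landscape on well-separated clusters, in the three dimensions used for visualization. The proof also identifies a mechanism. The balance of forces prevents clusters from interlocking at distances larger than $\sqrt{d/2}$, and at smaller distances the Gaussian repulsion makes interlocking unstable.

\subsection{SNE and our setup.}
Given $x_1,\dots,x_N\in\R^D$, SNE looks for $\psi=(\psi_1,\dots,\psi_N)$, $\psi_i\in\R^d$, with small loss
$$
L(\psi)=-\sum_{i\ne j}p_{ij}\log q_{ij},\qquad
p_{ij}=\frac{e^{-\|x_i-x_j\|^2/2\sigma_i^2}}{\sum_{l\ne i}e^{-\|x_i-x_l\|^2/2\sigma_i^2}},\qquad
q_{ij}=\frac{e^{-\|\psi_i-\psi_j\|^2}}{\sum_{l\ne i}e^{-\|\psi_i-\psi_l\|^2}}.
$$
As in \cite{SS} we take $\sigma_i=2^{-1/2}$. We assume that the data are partitioned into clusters such that
\begin{itemize}
\item every cluster has at least $a$ points, and $N\le na$, where $n\ge2$;
\item every cluster has diameter at most $1/8$;
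\item points of different clusters are at distance at least $c$.
\end{itemize}
There are thus at most $n$ clusters. The model of \cite{SS} has $n$ clusters of exactly $a$ points, diameter at most $1$, and $c=\sqrt{5\log n}$. We allow unequal sizes but ask for a smaller diameter. Proposition \ref{prop:bad} shows that our theorem would be false with diameter $1$.

\subsection{Flawless and stable embeddings.}
Call $\psi$ \emph{flawless} if the largest diameter of an embedded cluster is smaller than the smallest distance between two embedded clusters. The quality $Q(\psi)$ of \cite{SS} is the average, over pairs $i\ne j$ in a common cluster, of the logarithm of the number of embedded points within distance $\|\psi_i-\psi_j\|$ of $\psi_i$. It is shown there that $Q\le200\log(2a)$ at a global minimum. For clusters of size $a$, a flawless embedding has $Q\le\log a$, and it attains the smallest possible value of $Q$ unless there are ties among the distances.

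Call $\psi$ \emph{critical} if $\nabla L(\psi)=0$, and \emph{stable} if moreover the Hessian of $L$ at $\psi$ is positive semidefinite. Every local minimum is stable.

An arbitrary stable point cannot be compared with a good test embedding, so we need estimates that hold for all configurations. The following one controls the repulsion, however many points are piled on top of each other.

\begin{lemma}\label{lem:sel}
Let $\psi_1,\dots,\psi_N\in\R^d$ be arbitrary, with coordinates $\psi_{j,l}$, and let $U_j=\sum_{k=1}^Ne^{-\|\psi_j-\psi_k\|^2}$. For all $\alpha_1,\dots,\alpha_d\in(0,4)$,
$$
\sum_{j=1}^N\frac1{U_j}\exp\Big(-\sum_{l=1}^d\alpha_l\psi_{j,l}^2\Big)\le\prod_{l=1}^d\frac{2}{\sqrt{\alpha_l(4-\alpha_l)}}.
$$
\end{lemma}

In particular, a row-normalized Gaussian kernel matrix has column sums at most $(4/3)^{d/2}$. Bounds of this kind with larger constants are classical in kernel regression \cite{DK}. We need the explicit value, and obtain it from Selberg's inequality in the theory of the large sieve (see \cite{Bo}).

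\subsection{Main result.}

\begin{theorem}[No bad local minima]\label{thm:main}
There are absolute constants $a_0,c_0$ with the following property. Let $d\in\{1,2,3\}$, and let the data be as above with $a\ge a_0$ and $c\ge\max\{c_0,\sqrt{5\log n}\}$. Then every stable point of the SNE loss is flawless. More precisely, every embedded cluster has diameter at most $\sqrt{d/2}$, and any two embedded clusters are at distance at least
$$\sqrt{c^2-4\log n}-3\ \ge\ c/3 .$$
\end{theorem}

No relation between $n$ and $a$ is assumed, so the number of clusters may be proportional to the number of points. The input dimension and the arrangement of the clusters are arbitrary. When $c^2\gg\log n$, the gaps in the picture are at least $(1-o(1))c$. For large clusters of diameter at most $1/8$ and $d\le3$, this answers the question of \cite{SS} at all local minima at once. It also applies to the algorithm.

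\begin{corollary}\label{cor:gd}
Under the assumptions of Theorem \ref{thm:main}, for every $M$ there is $h_0>0$, depending on $M$ and the data, with the following property. For every $0<h<h_0$ and almost every $\psi^0$ with $L(\psi^0)<M$, the iteration $\psi^{t+1}=\psi^t-h\nabla L(\psi^t)$ converges to a flawless embedding.
\end{corollary}

The bound on the diameters does not require stability, and it holds under a weaker separation condition.

\begin{theorem}[Clusters are never torn apart]\label{thm:crit}
Let $d\in\{1,2,3\}$, $a\ge a_0$ and $c\ge\max\{c_0,\sqrt{(5/2)\log n}\}$. At every critical point of the SNE loss, every embedded cluster has diameter at most $\sqrt{d/2}$.
\end{theorem}

On the line, the weakest separation treated in \cite{SS} is $\sqrt{3\log n}$. It was observed there that insufficiently separated clusters begin to mix, but often remain localized. Theorem \ref{thm:crit} proves localization in a range below that separation.

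\medskip
\textit{Example.} The proofs use the data only through the two bounds \eqref{eq:in} and \eqref{eq:out} on $p_{ij}$. These hold whenever, after subtracting a common constant, the numbers $\|x_i-x_j\|^2/2\sigma_i^2$ lie in $[0,1/64]$ within clusters and in $[\Delta^2,2\Delta^2]$ between two clusters, where $\Delta\ge c$ may depend on the pair of clusters. Consider $n$ Gaussians in $\R^D$ with identity covariance, and $a\ge a_0$ samples from each. With probability at least $1-1/N$, every squared distance differs from $2D+m^2$ by at most $\tau+Cm\sqrt{\log N}$, where $m$ is the distance between the two means involved and $\tau=C(\sqrt{D\log N}+\log N)$. With $2\sigma_i^2=128\tau$, all our conclusions therefore hold once the means are
$$C'\sqrt{\log n}\,\Big((D\log N)^{1/4}+\sqrt{\log N}\Big)$$
apart. Up to logarithms, this is the $D^{1/4}$ separation under which \cite{AHK} analyzes early exaggeration.

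\subsection{Wider clusters and t-SNE.}
The argument of \cite{SS} for global minima works for many output kernels. Local minima are more sensitive. Recall that, up to an additive constant, the classical t-SNE loss is
$$\sum_{i\ne j}\frac{p_{ij}+p_{ji}}{2N}\log\big(1+\|\psi_i-\psi_j\|^2\big)+\log\sum_{i\ne j}\frac1{1+\|\psi_i-\psi_j\|^2}.$$

\begin{proposition}\label{prop:bad}
Let $d=1$, and let $a\in4\mathbb N$ and $c$ be sufficiently large. In each of the following cases there are two clusters $A,B$ at distance $c$ and a local minimum that places $B$ between two halves of $A$:
\begin{enumerate}
\item the loss is that of SNE, $|A|=a$, $|B|=19a/4$, and both diameters are less than $1$;
\item the loss is that of t-SNE, $|A|=|B|=a$, and both diameters are as small as we please.
\end{enumerate}
These minima are nondegenerate modulo translations, so they attract open sets of initializations.
\end{proposition}

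Thus, at least on the line, t-SNE has traps on data for which SNE has none, and no amount of separation removes them.

\subsection{Open questions.}
We have not computed $a_0$ and $c_0$, and Corollary \ref{cor:gd} gives no running time. The restriction $d\le3$ comes from the constants in Lemma \ref{lem:W}. Does Theorem \ref{thm:main} hold in every dimension, or for all $a\ge2$? The largest admissible diameter on the line lies between $1/8$ and $1$, and we do not know whether diameter $1$ is admissible for clusters of equal size. It would also be very interesting to treat sparse affinities, for which the perplexity is much smaller than the clusters.

\section{Proofs}

We write $r_{ij}=\|\psi_i-\psi_j\|$, $p_{ii}=q_{ii}=0$, $\bar p_{ij}=p_{ij}+p_{ji}$, $\bar q_{ij}=q_{ij}+q_{ji}$ and
$$Z_i=\sum_{j\ne i}e^{-r_{ij}^2}=U_i-1,\qquad \theta=\frac d2 .$$
Clusters are regarded as sets of indices. Since $L=\sum_{i,j}p_{ij}r_{ij}^2+\sum_i\log Z_i$, a configuration is critical exactly when
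\begin{equation}\label{eq:first}
\sum_j(\bar p_{ij}-\bar q_{ij})(\psi_i-\psi_j)=0\qquad\text{for all }i.
\end{equation}
The Hessian is given by
\begin{equation}\label{eq:second}
\frac{d^2}{ds^2}L(\psi+sv)\Big|_{s=0}=2\sum_{i,j}(p_{ij}-q_{ij})\|v_i-v_j\|^2+4\sum_i\Var_i\ip{\psi_i-\psi_j}{v_i-v_j},
\end{equation}
where $\Var_i$ is the variance when $j$ is drawn with probability $q_{ij}$.

\subsection{Proof of Lemma \ref{lem:sel}}
\begin{proof}
The functions $\varphi_j(x)=(4/\pi)^{d/4}e^{-2\|x-\psi_j\|^2}$ satisfy $\ip{\varphi_j}{\varphi_k}=e^{-r_{jk}^2}$ in $L^2(\R^d)$. For real $f\in L^2$ put $h_j=\ip f{\varphi_j}$, $S=\sum_jh_j^2/U_j$ and $g=\sum_jh_j\varphi_j/U_j$. Then $S=\ip fg$ and
$$\|g\|^2=\sum_{j,k}e^{-r_{jk}^2}\frac{h_jh_k}{U_jU_k}\le\sum_{j,k}e^{-r_{jk}^2}\frac{h_j^2}{U_j^2}=S.$$
By Cauchy--Schwarz, $S\le\|f\|^2$; this is Selberg's inequality. For $f(x)=\exp(-\sum_l\beta_lx_l^2)$ with $\beta_l=2\alpha_l/(4-\alpha_l)$ we have
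$$h_j^2=\prod_l\frac{2\sqrt\pi}{\beta_l+2}\,e^{-\alpha_l\psi_{j,l}^2},\qquad\|f\|^2=\prod_l\sqrt{\frac{\pi}{2\beta_l}}.$$
The claim follows because $(\beta_l+2)/(2\sqrt{2\beta_l})=2/\sqrt{\alpha_l(4-\alpha_l)}$.
\end{proof}

The numbers $U_j$ are invariant under isometries, so the lemma can be used with any origin and any orthonormal coordinates.

\subsection{Two bounds on the repulsion}
The repulsive force in \eqref{eq:first} is $G_i+W_i$, where
$$G_i=\sum_jq_{ij}(\psi_i-\psi_j),\qquad W_i=\sum_jq_{ji}(\psi_i-\psi_j).$$
We bound the ability of each part to pull two points apart. Both lemmas hold for every configuration. The first is a leave-one-out version of the familiar monotonicity of the Gaussian posterior mean.

\begin{lemma}\label{lem:G}
For $i\ne k$ we have $\ip{G_i-G_k}{\psi_i-\psi_k}\le(1+\bar q_{ik}/2)\,r_{ik}^2$.
\end{lemma}
\begin{proof}
The identity $2\ip{\psi_i-\psi_j}{\psi_i-\psi_k}=r_{ik}^2+r_{ij}^2-r_{kj}^2$ gives
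$$2\ip{G_i-G_k}{\psi_i-\psi_k}=(2+\bar q_{ik})r_{ik}^2-\sum_{j\ne i,k}(q_{ij}-q_{kj})(r_{kj}^2-r_{ij}^2).$$
Now $r_{kj}^2-r_{ij}^2=\log(q_{ij}/q_{kj})+\log(q_{ki}/q_{ik})$ and $\sum_{j\ne i,k}(q_{ij}-q_{kj})=q_{ki}-q_{ik}$. The last sum in the display therefore equals
\[\sum_{j\ne i,k}(q_{ij}-q_{kj})\log\frac{q_{ij}}{q_{kj}}+(q_{ki}-q_{ik})\log\frac{q_{ki}}{q_{ik}}\ \ge\ 0.\qedhere\]
\end{proof}

When all $Z_j$ are large, $W_i$ is close to the value at $\psi_i$ of the vector field
$$W(y)=\sum_j\frac{e^{-\|y-\psi_j\|^2}}{U_j}\,(y-\psi_j).$$
Put $\kappa=(4/3)^{(d-1)/2}$ and $\omega=\kappa e^{-\theta/4}$. For $d=1,2,3$ we have $\omega=0.882\ldots$, $0.899\ldots$, $0.916\ldots$, so that
\begin{equation}\label{eq:omega}
1-\omega\ge2/25 .
\end{equation}

\begin{lemma}\label{lem:W}
Let $d\le3$. For all $y,y'\in\R^d$, with $r=\|y-y'\|$,
$$\ip{W(y)-W(y')}{y-y'}\le\omega\Big(r^2-\frac\theta4(r^2-\theta)\Big).$$
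\end{lemma}
\begin{proof}
We may assume $r>0$ and $y=-y'=re_1/2$. Put $H=\ip{W(y)-W(y')}{e_1}/\kappa$. We have to show that
$$H\le T(r):=e^{-\theta/4}\Big(\big(1-\tfrac\theta4\big)r+\frac{\theta^2}{4r}\Big).$$
The function $te^{-t/4}$ is concave on $[0,8]$, and $rT(r)$ is its tangent line at $t=\theta$, evaluated at $t=r^2$. Hence $T(r)\ge re^{-r^2/4}$ for $r\le\sqrt2$. Moreover, for $\theta\in\{1/2,1,3/2\}$, the function $T$ is increasing on $[1,\infty)$ and $T(2)>1$. It therefore suffices to prove
$$H\le re^{-r^2/4}\quad(r\le\sqrt2),\qquad H\le\sqrt{2/e}\quad(\sqrt2\le r\le2),\qquad H\le1\quad(r\ge2).$$

Write $\psi_j=(\xi_j,\zeta_j)\in\R\times\R^{d-1}$. Then $\kappa H=\sum_jg(\xi_j)e^{-\|\zeta_j\|^2}/U_j$, where
$$g(\xi)=e^{-r^2/4-\xi^2}\big(r\cosh(r\xi)-2\xi\sinh(r\xi)\big).$$
Let $r\le2$. Since $\cosh s\le1+\frac12s\sinh s$ and $s\sinh s\ge s^2$, the last factor is at most
$$r-(2-r^2/2)\,\xi\sinh(r\xi)\le r\big(1-(2-r^2/2)\xi^2\big).$$
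Thus $g(\xi)\le re^{-r^2/4}e^{-(3-r^2/2)\xi^2}$. We apply Lemma \ref{lem:sel} with $\alpha_2=\dots=\alpha_d=1$, which accounts for the factor $\kappa$. If $r^2\le2$, the choice $\alpha_1=2$ gives the first bound. If $r^2=2(1+s)$ with $0\le s\le1$, the choice $\alpha_1=2-s$ gives
$$H\le\Big(\frac2e\cdot\frac{(1+s)e^{-s}}{1-s^2/4}\Big)^{1/2}\le\sqrt{2/e},$$
because $1-(1+s)e^{-s}=s^2\int_0^1ve^{-sv}\,dv\ge(1-2/e)s^2\ge s^2/4$.

Finally, $\sqrt2\,\xi\le e^{\sqrt2\xi-1}$ gives $\xi e^{-\xi^2}\le(2e)^{-1/2}e^{-(\xi-1/\sqrt2)^2}$ for all real $\xi$. By Lemma \ref{lem:sel} with all $\alpha_l=1$, the component of $W$ in any direction, at any point, is at most $(2e)^{-1/2}(4/3)^{d/2}$. Hence $H\le\sqrt{8/(3e)}<1$ for every $r$.
\end{proof}

\subsection{The balance of forces}
From here to the end of \S\ref{sec:main}, $\psi$ is critical, $d\le3$ and $c^2\ge\frac52\log n$. The letter $C$ denotes absolute constants. We write $o(1)$ for quantities that tend to $0$ as $\min\{a,c\}\to\infty$, uniformly in $n$, the data and $\psi$. We always assume that $a$ and $c$ are large enough.

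For distinct clusters $A,B$ let $\Delta_{AB}\ge c$ be their distance. The number $e^{-\|x_i-x_j\|^2}$ lies in $[e^{-1/64},1]$ if $i,j\in A$, and in $[e^{-2\Delta_{AB}^2},e^{-\Delta_{AB}^2}]$ if $i\in A$, $j\in B$. Since $ne^{-c^2}=o(1)$, the denominator of $p_{ij}$ for $i\in A$ lies between $(|A|-1)e^{-1/64}$ and $(1+o(1))|A|$. As $e^{1/64}<1+1/60$, we obtain
\begin{align}
\big|\,|A|\,p_{ij}-1\big|&\le1/60&&(i,j\in A,\ i\ne j),\label{eq:in}\\
\tfrac12e^{-2\Delta_{AB}^2}\le|A|\,p_{ij}&\le2e^{-\Delta_{AB}^2}&&(i\in A,\ j\in B).\label{eq:out}
\end{align}

Let $R$ be the largest diameter of an embedded cluster. For $i\in A$ put
$$\mu_i=\frac1{|A|}\sum_{j\in A}\psi_j,\qquad\rho_i=\frac1{|A|}\sum_{j\in A}r_{ij}\le R.$$

\begin{lemma}\label{lem:gap}
If $i\in A$ and $j\in B\ne A$, then $r_{ij}\le Cn(R+\Delta_{AB})$.
\end{lemma}
\begin{proof}
We may assume $r_{ij}/n-R\ge1$. Project onto the unit vector $v=(\psi_i-\psi_j)/r_{ij}$. Each cluster spans an interval of length at most $R$. Between the projections of $\psi_j$ and $\psi_i$ there is therefore an open interval of length $g\ge r_{ij}/n-R$ that meets none of these intervals. Let $S$ be the set of indices on the same side of it as $i$. Summing \eqref{eq:first} over $S$ gives
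$$\sum_{k\in S,\,l\notin S}\bar p_{kl}\ip{\psi_k-\psi_l}{v}=\sum_{k\in S,\,l\notin S}\bar q_{kl}\ip{\psi_k-\psi_l}{v}.$$
All the inner products are at least $g$. Keeping only $k\in A$, $l\in B$ and using \eqref{eq:out}, the left side is at least $\frac12age^{-2\Delta_{AB}^2}$. On the right there are at most $(na)^2/4$ terms, every $Z_k$ is at least $\frac12ae^{-R^2}$, and $se^{-s^2}$ is decreasing for $s\ge1$. So the right side is at most $n^2age^{R^2-g^2}$. It follows that $g^2\le R^2+2\Delta_{AB}^2+\log(2n^2)\le R^2+C\Delta_{AB}^2$.
\end{proof}

By Lemma \ref{lem:gap}, \eqref{eq:out} and $n^2\le e^{4c^2/5}$, every $i\in A$ satisfies
$$\sum_{j\notin A}\bar p_{ij}r_{ij}\le Cn^2(R+c)e^{-c^2}=o(1)(1+R).$$
Together with \eqref{eq:in}, this turns \eqref{eq:first} into
$$2\mu_i=2\psi_i-G_i-W_i+E_i,\qquad\|E_i\|\le\rho_i/30+o(1)(1+R).$$
Subtract two of these equations, take the inner product with $\psi_i-\psi_k$, and apply Lemma \ref{lem:G}. For all $i\ne k$, with $r=r_{ik}$, we get
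\begin{equation}\label{eq:pair}
2\ip{\mu_i-\mu_k}{\psi_i-\psi_k}\ge\Big(1-\frac{\bar q_{ik}}2\Big)r^2-\ip{W_i-W_k}{\psi_i-\psi_k}-r\Big(\frac{\rho_i+\rho_k}{30}+o(1)(1+R)\Big).
\end{equation}
The left side vanishes when $i$ and $k$ belong to the same cluster.

\subsection{There are no isolated points}
Before using Lemma \ref{lem:W} in \eqref{eq:pair}, we must exclude points with small $Z_j$. Such a point pushes its nearest neighbor with a force that grows with their distance.

\begin{lemma}\label{lem:iso}
Let $u_k=\sum_jq_{jk}(1+r_{jk})$. Then $u_k\le C$ for all $k$, and $R\le C$.
\end{lemma}
\begin{proof}
Call $j$ \emph{isolated} if $Z_j<1/e$, and in that case write $Z_j=e^{-s_j^2}$ with $s_j>1$. All other points are then at distance at least $s_j$ from $\psi_j$. Let $\ell$ be the largest $s_j$, or $\ell=1$ if no point is isolated.

\smallskip
\emph{Step 1: $u_k\le C\ell$ and $R\le C\ell$.} We split the sum defining $u_k$ into three parts.
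\begin{itemize}
\item If $j$ is not isolated, then $U_j\le(1+e)Z_j$. These indices contribute at most $C\sum_je^{-r_{jk}^2/2}/U_j\le C$, by Lemma \ref{lem:sel}.
\item If $j$ is isolated and $r_{jk}>2s_j$, then $q_{jk}\le e^{-3r_{jk}^2/4}$. Isolated points are $1$-separated, so these indices contribute at most $C$.
\item The remaining $j$ are isolated with $r_{jk}\le2s_j$. Those with $2^m<s_j\le2^{m+1}$ are $2^m$-separated and lie within $2^{m+2}$ of $\psi_k$. There are at most $C$ of them, and they contribute at most $C2^m$.
\end{itemize}
Hence, for every $t\ge1$,
\begin{equation}\label{eq:u}
u_k\le Ct+3\ell\sum_{j:\ s_j>t,\ r_{jk}\le2\ell}q_{jk}.
\end{equation}
The choice $t=\ell$ gives $u_k\le C\ell$. Since $\|W_k\|\le u_k$ and $\bar q_{ik}r_{ik}\le u_i+u_k$, inequality \eqref{eq:pair} implies
\begin{equation}\label{eq:lin}
r_{ik}\le\tfrac32(u_i+u_k)+\tfrac1{30}(\rho_i+\rho_k)+o(1)(1+R)
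\end{equation}
for $i,k$ in the same cluster. Taking the maximum gives $R\le C\ell$.

\smallskip
\emph{Step 2: averages over a cluster $A$.} Let $t=\max\{1,a^{-1/4}\ell\}$. The points $\psi_j$ that occur in \eqref{eq:u} for some $k\in A$ are $t$-separated and lie in a ball of radius $R+2\ell\le C\ell$. There are at most $C(\ell/t)^3\le Ca^{3/4}$ of them, and each has $\sum_kq_{jk}=1$. So the average of $u_k$ over $A$ is at most $C(1+a^{-1/4}\ell)$. Averaging \eqref{eq:lin} over $i,k\in A$ then gives
\begin{equation}\label{eq:avg}
\frac1{|A|}\sum_{k\in A}(u_k+\rho_k)\le C+o(1)\ell.
\end{equation}

\smallskip
\emph{Step 3: the most isolated point.} Suppose $\ell>1$. Let $i$ minimize $Z_i$, and let $A$ be its cluster. Then $q_{ji}\le q_{ij}$ for all $j$, and in particular $\sum_jq_{ji}\le1$. By \eqref{eq:avg} and $\sum_kq_{ik}=1$, there is $k\in A\setminus\{i\}$ with
$$u_k+\rho_k+\ell\,\bar q_{ik}\le C+o(1)\ell.$$
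Put $r=r_{ik}$, so that $\ell\le r\le C\ell$ and $\rho_i\le r+\rho_k$. For $j\ne i,k$ we have
$$q_{ji}(r_{ij}^2-r_{kj}^2)=q_{ji}\log(q_{jk}/q_{ji})\le q_{jk}.$$
Therefore
$$\ip{W_i}{\psi_i-\psi_k}=\frac12\sum_jq_{ji}(r^2+r_{ij}^2-r_{kj}^2)\le\frac12\big(r^2+q_{ki}r^2+u_k\big).$$
Insert this and $\|W_k\|\le u_k$ into \eqref{eq:pair}, and divide by $r>1$. The result is
$$\Big(\frac12-\frac1{30}\Big)r\le C(u_k+\rho_k+\ell\,\bar q_{ik})+o(1)\ell\le C+o(1)\ell.$$
Since $r\ge\ell$, we conclude that $\ell\le C$. Step 1 finishes the proof.
\end{proof}

\subsection{Proof of the main theorem}\label{sec:main}
\begin{proof}[Proof of Theorem \ref{thm:crit}]
By Lemma \ref{lem:iso}, $Z_j\ge(a-1)e^{-R^2}\ge a/C$ for all $j$. Thus $\bar q_{ik}=o(1)$. Since $1/Z_j-1/U_j=1/(Z_jU_j)$, we also have
$$\|W_i-W(\psi_i)\|\le\sum_j\frac{q_{ji}r_{ij}}{U_j}\le\frac{Cu_i}{a}=o(1).$$
Combining \eqref{eq:pair}, Lemma \ref{lem:W} and \eqref{eq:omega}, we obtain for all $i\ne k$, with $r=r_{ik}$,
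\begin{equation}\label{eq:key}
2\ip{\mu_i-\mu_k}{\psi_i-\psi_k}\ge\frac2{25}r^2+\frac{\omega\theta}4(r^2-\theta)-\frac{rR}{15}-o(1)(1+r^2).
\end{equation}
Choose $i,k$ in one cluster with $r=R$. Then
$$0\ge\frac{R^2}{75}+\frac{\omega\theta}4(R^2-\theta)-o(1),$$
which is impossible if $R^2\ge\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We now know that $R^2\le\theta$, so $rR/15\le(r^2+\theta)/30$. Write $2r^2=(r^2+\theta)+(r^2-\theta)$ in \eqref{eq:key} and put $\lambda=1/25+\omega\theta/4$. The right side of \eqref{eq:key} is at least $\lambda(r^2-\theta)+(r^2+\theta)/150-o(1)(1+r^2)$. As $\theta\ge1/2$, it follows that
\begin{equation}\label{eq:key2}
2\ip{\mu_i-\mu_j}{\psi_i-\psi_j}\ge\lambda(r_{ij}^2-\theta)+\frac1{400}\qquad\text{for all }i\ne j.
\end{equation}

Let $\sum'$ denote the sum over ordered pairs $(i,j)$ in different clusters. We use two variations that move the clusters rigidly. The first spreads out their centroids. Taking the inner product of \eqref{eq:first} with $\mu_i$ and summing over $i$ gives
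\begin{equation}\label{eq:virial}
{\sum}'q_{ij}\ip{\mu_i-\mu_j}{\psi_i-\psi_j}={\sum}'p_{ij}\ip{\mu_i-\mu_j}{\psi_i-\psi_j}.
\end{equation}
The second translates a single cluster. In \eqref{eq:second}, let $v$ equal a coordinate vector on one cluster and $0$ elsewhere. Bound each variance by the second moment, and sum over all clusters and all $d$ coordinates. (Taking this trace is the idea behind Earnshaw's theorem in electrostatics; see \cite{MB} for a related averaging in synchronization problems.) Stability gives $0\le4d\sum'(p_{ij}-q_{ij})+8\sum'q_{ij}r_{ij}^2$, that is,
\begin{equation}\label{eq:trace}
{\sum}'q_{ij}(r_{ij}^2-\theta)\ge-\theta\,{\sum}'p_{ij}.
\end{equation}

Multiply \eqref{eq:key2} by $q_{ij}$, sum, and use \eqref{eq:virial} and \eqref{eq:trace}. Since $\|\mu_i-\mu_j\|\le r_{ij}+2R$, we find
\begin{equation}\label{eq:cross}
{\sum}'q_{ij}\le C\,{\sum}'p_{ij}(1+r_{ij}^2)\le Can^4c^2e^{-c^2}.
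\end{equation}
For the last inequality, there are at most $(na)^2$ terms, and by \eqref{eq:out} and Lemma \ref{lem:gap} each is at most $Ca^{-1}n^2c^2e^{-c^2}$.

Finally, let $A\ne B$ be clusters with $|A|\le|B|$ whose images are at distance $g$. For $i\in A$, the cluster $A$ contributes at most $|A|$ to $Z_i$, while $B$ contributes at least $|A|e^{-(g+2R)^2}$. Hence $\sum_{j\notin A}q_{ij}\ge\frac12e^{-(g+2R)^2}$. Summing over $i\in A$ and comparing with \eqref{eq:cross} gives
$$(g+2R)^2\ge c^2-4\log n-2\log c-C.$$
By assumption $c^2-4\log n\ge c^2/5$, so $g+2R\ge\sqrt{c^2-4\log n}-o(1)$. Since $2R\le\sqrt6<3$, we obtain $g\ge\sqrt{c^2-4\log n}-3\ge c/3>R$ for large $c$.
\end{proof}

\subsection{Gradient descent}
\begin{proof}[Proof of Corollary \ref{cor:gd}]
The loss is translation invariant and the iteration preserves $\sum_i\psi_i$, so we work in the subspace $\sum_i\psi_i=0$. We have
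$$L(\psi)\ge\sum_{i\ne j}p_{ij}\Big(r_{ij}^2-\min_{l\ne i}r_{il}^2\Big).$$
The right side is continuous, nonnegative and homogeneous of degree two. It vanishes only if all distances are equal, which for $N>d+1$ forces $\psi=0$. Hence the open set $\Omega=\{L<M\}$ is bounded.

The gradient and Hessian of $L$ are bounded on the unit neighborhood of $\Omega$. For small $h$, the map $\Phi=\mathrm{id}-h\nabla L$ therefore has invertible derivative on $\Omega$ and satisfies $L\circ\Phi\le L-\frac h2\|\nabla L\|^2$ there. In particular it maps $\Omega$ into itself. We use two known results.
\begin{itemize}
\item For a real-analytic function, a bounded sequence of gradient steps with this decrease property converges \cite[Theorem 3.2]{AMA}. The limit is a fixed point of $\Phi$, hence critical.
\item If a $C^1$ self-map has everywhere invertible derivative, then the set of initial points converging to a fixed point at which the derivative has an eigenvalue of modulus greater than $1$ has measure zero \cite[Theorem 2]{Lee}.
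\end{itemize}
At a critical point that is not stable, $D\Phi$ has an eigenvalue greater than $1$. So for almost every $\psi^0\in\Omega$ the limit is stable, and Theorem \ref{thm:main} applies.
\end{proof}

\subsection{The counterexamples}
\begin{proof}[Proof of Proposition \ref{prop:bad}]
Let $A=A_+\cup A_-$, where $A_\pm$ consists of $a/2$ copies of $(\pm b/2,0)$. Let $B$ consist of $ma$ copies of $(0,\sqrt{c^2-b^2/4})$. A nondegenerate minimum survives a small perturbation of the data, so the points can be made distinct afterwards.

Place the groups $A_+$, $B$, $A_-$ at $u$, $0$, $-v$. Both losses are invariant under permutations within the groups. Hence a critical point of the loss as a function of $(u,v)$ is a critical point of the full loss. Modulo translations, the Hessian there splits into the Hessian in $(u,v)$ and, for each group, a scalar acting on the vectors with sum zero supported on that group. This scalar is half the second derivative in the direction $\mathbf 1_i-\mathbf 1_k$, for $i\ne k$ in the group.

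After rescaling and subtracting a constant, the restricted loss is a smooth function of $(u,v,1/a,e^{-c^2})$. Let $F(u,v)$ be its value at $1/a=e^{-c^2}=0$. By the implicit function theorem, it suffices to find a nondegenerate minimum of $F$ with $u=v=\sqrt t>0$ and to check that the three scalars, suitably rescaled, are positive in the limit. Since $F$ is symmetric, its Hessian at such a point is diagonal in the basis $(1,1),(1,-1)$.

\smallskip
\emph{(1)} Let $m=19/4$. For SNE,
\begin{align*}
F(u,v)={}&\frac{(u+v)^2}{1+e^{b^2}}+\frac12\sum_{z=u,v}\log\Big(\frac{1+e^{-(u+v)^2}}2+me^{-z^2}\Big)+m\log\Big(m+\frac{e^{-u^2}+e^{-v^2}}2\Big).
\end{align*}
The function $F(\sqrt t,\sqrt t)$ has positive second derivative in $t$. Its first derivative at $t=\log3$ is
$$\frac4{1+e^{b^2}}-\frac{521}{677}-\frac{19}{61},$$
which vanishes for a value of $b$ with $e^{b^2}=2.700\ldots<e$. Thus $b<1$. With $\alpha=513/677$ and $\beta=19/61$, the second derivative of $F$ in the direction $(1,-1)$ is
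$$(4t-2)(\alpha+\beta)-4t\alpha^2>0.03.$$
By \eqref{eq:second}, the scalar of the group containing $i$ is at least $2-\sum_jq_{ji}(2-4r_{ij}^2)-o(1)$. For $j$ in another group, $r_{ij}^2>1/2$. The sum of $q_{ji}$ over the group of $i$ tends to a limit less than $1$. So all three scalars are positive in the limit.

\smallskip
\emph{(2)} Let $m=1$ and $b=0$, and put $f(r)=\log(1+r^2)$ and $w(r)=1/(1+r^2)$. For t-SNE,
$$F(u,v)=\tfrac14f(u+v)+\log Z,\qquad Z=\tfrac32+\tfrac12w(u+v)+w(u)+w(v).$$
At $t=2$ we have $Z=20/9$, and the first two derivatives of $F(\sqrt t,\sqrt t)$ in $t$ are $0$ and $2/135$. The second derivative in the direction $(1,-1)$ is $2w''(\sqrt2)/Z=1/3$. The scalar of the group containing $i$, multiplied by $a$, is
$$\frac1a\sum_{j\text{ in the cluster of }i}f''(r_{ij})+\frac9{10a}\sum_jw''(r_{ij})+o(1).$$
Here $f''(0)=2$, $f''(\sqrt8)=-14/81$ and $w''(0)=-2$, while $w''(\sqrt2)$ and $w''(\sqrt8)$ are positive. The limit is therefore at least $74/81-9/10>0$ for $A_\pm$, and at least $2-9/5>0$ for $B$.
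\end{proof}

\end{document}
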